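# AN ORLICZ NORM FORMULA FOR THE MEAN RESTRICTED ISOMETRY CONSTANT OF MATRICES WITH INDEPENDENT IDENTICALLY DISTRIBUTED ENTRIES

Claude

*Autonomous unpublished manuscript*

UDC 519.21

ABSTRACT. Let $A=n^{-1/2}(\xi_{ij})$ be an $n\times N$ matrix, where the $\xi_{ij}$ are independent copies of a random variable $\xi$ with mean zero and variance one, and let $\delta_K$ be its restricted isometry constant of order $K$. For $2\le K\le n\le N$, $n\ge 8$, and $K\ln(eN/K)\le n$, we prove that $n\,\mathbb E\delta_K$ equals, up to absolute factors, the squared norm of $\xi$ in an explicit Orlicz space determined by $n$, $N$, and $K$. Nothing else is assumed about the law of $\xi$. In this range we deduce a necessary and sufficient condition for $\delta_K\to0$ in probability, and sharp orders for classes of entries with exponential or power moments and for sparse entries.

*Mathematics Subject Classification.* Primary 60B20; Secondary 46E30, 94A12.

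*Key words and phrases.* Restricted isometry property, Orlicz norm, heavy tails, two-sided estimates.

## 1. INTRODUCTION

In compressive sensing one recovers a sparse vector $x\in\mathbf R^N$ from the $n\le N$ measurements $Ax$. Let $\Sigma_K$ be the set of vectors with at most $K$ nonzero coordinates. Candès and Tao [1] showed that sparse vectors can be recovered by linear programming when the restricted isometry constant

$$\delta_K=\delta_K(A)=\sup\left\{\left|\|Ax\|_2^2-1\right|:\ x\in\Sigma_K,\ \|x\|_2=1\right\}$$

is small. The basic random model is $A=n^{-1/2}(\xi_{ij})$, where the $\xi_{ij}$ are independent copies of a variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. We ask which laws of $\xi$ make $\delta_K$ small for given $n$, $N$, and $K$.

Many sufficient conditions are known. For sub-Gaussian entries, $\delta_K$ is at most of order $\sqrt{K\ln(eN/K)/n}$ [2, 3]. Jeong, Li, Plan, and Yılmaz [4] proved this bound with the factor $\kappa\sqrt{\ln\kappa}$, where $\kappa$ is the sub-Gaussian norm. Troshki [5], whose paper is our starting point, proposed to take the entries from Orlicz spaces. For the spaces associated with $\exp\{|x|^\alpha\}$, $0<\alpha\le1$, his condition has the form $K\ln(eN/K)\le cn^{\alpha/4}$.

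The closest results to ours are those of Adamczak, Litvak, Pajor, and Tomczak-Jaegermann [6] and of Guédon, Litvak, Pajor, and Tomczak-Jaegermann [7]. They concern the more general model of independent columns with concentrated lengths. For marginal tails $\exp\{-t^\alpha\}$, they reach accuracy $\delta$ with about $\delta^{-2}K\ln^{2/\alpha}(eN/K)$ rows. For tails $t^{-q}$, $q>4$, the paper [7] reaches the order $K\approx n(n/N)^{4/(q-4)}$, up to logarithmic factors, when $N\le cn^{q/4}$. Related estimates for Weibull-type tails are given in [8, 9]. Each of these results assumes a particular type of tail.

We determine the order of $\mathbb E\delta_K$ for every law. Assume that

$$2\le K\le n\le N,\qquad n\ge8,\qquad \Lambda:=K\ln(eN/K)\le n, \tag{1}$$

and put

$$U(x)=x^2\left[\sqrt{n\Lambda}+n\left(N^{x^2\wedge1}-1\right)+\min\left\{\Lambda e^{\Lambda x^2},\,Nn^{x^2\wedge1}\right\}\right], \tag{2}$$

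where $a\wedge b=\min\{a,b\}$. Let $\|\xi\|_U=\inf\{t>0:\mathbb E\,U(\xi/t)\le1\}$. Our main result, Theorem 3.2, states that

$$\frac cn\,\|\xi\|_U^2\ \le\ \mathbb E\,\delta_K(A)\ \le\ \frac Cn\,\|\xi\|_U^2 \tag{3}$$

with absolute constants $c,C>0$. The law of $\xi$ may be asymmetric or sparse, may have no moments beyond the second, and may depend on the dimensions. If only the last condition in (1) fails, then $\mathbb E\delta_K$ is bounded away from zero (Remark 3.1).

The three terms in (2) describe three sources of error. The first gives the Gaussian rate. The second accounts for a column of abnormal length. The third accounts for $K$ columns that have large entries in a few common rows.

Formula (3) yields a criterion for $\delta_K\to0$ in probability and sharp bounds for a wide family of Orlicz classes, including those of [5]. For independent entries with a bounded moment of order $q>4$, it gives the sharp exponent $2/(q-2)$ in place of $4/(q-4)$, and the range $N\le cn^{q/2-1}$ in place of $N\le cn^{q/4}$. It also improves the known dependence on the sub-Gaussian norm.

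The proof uses Seginer's theorem [10], together with the decoupling and block decomposition of sparse vectors familiar from [6, 7]. The main new steps are the splitting of the entries according to the minimum in (2), the exponential estimate of Lemma 3.2, and the lower bound. Orlicz-type formulas for moments of scalar sums go back to Latała [11].

## 2. PRELIMINARIES

Condition (1) is assumed throughout, except in Remark 3.1. We write

$$p=\ln(eN/K),\quad \ell=\ln N,\quad r=\lfloor\ln n\rfloor,\quad \Lambda_k=k\ln(eN/k),\quad \varphi(y)=e^y-1-y .$$

The sequence $\Lambda_k$ increases for $k\le N$. Hence $2\le r\le\ell\le\Lambda_k\le\Lambda$ for $k\le K$, and $2\ell\le\Lambda$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise, and $\asymp$ means equality up to such constants. We write $\|B\|$ for the operator norm and $|Z|_s=(\mathbb E|Z|^s)^{1/s}$. The letter $g$ denotes a standard Gaussian variable, and $\varepsilon,\varepsilon_i,\varepsilon_{ij}$ denote random signs. These are independent of each other and of everything else.

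**Definition 2.1.** For an $n\times N$ matrix $X$ with independent centered square integrable entries, put

$$D(X)=\sup\left\{\left|\|Xx\|_2^2-\mathbb E\|Xx\|_2^2\right|:\ x\in\Sigma_K,\ \|x\|_2=1\right\}.$$

For a square matrix $B$, let $\|B\|_{[k]}$ be the supremum of $\langle Bx,y\rangle$ over unit vectors $x,y\in\Sigma_k$.

If all variances equal one, then $\delta_K(n^{-1/2}X)=D(X)/n$.

It follows from (2) that

$$\sqrt{n\Lambda}\,x^2\le U(x)\le2nNx^2,\qquad U(x)\ge Nx^2\ \text{ if }x^2\ge\tfrac1K,\qquad U(x)\ge nNx^2\ \text{ if }x^2\ge1. \tag{4}$$

The ratio $U(x)/x^2$ is nondecreasing in $|x|$. Therefore, for $Q\ge1$,

$$\mathbb E\,U(\xi/\sqrt t)\le Q\quad\Longrightarrow\quad\|\xi\|_U^2\le Qt. \tag{5}$$

The function $\hat U(x)=\int_0^{|x|}U(t)\,dt/t$ is a convex Orlicz function, and $U(x/2)\le\hat U(x)\le U(x)$. Thus $\|\cdot\|_U$ is within a factor of two of the norm of the Orlicz space $L_{\hat U}(\Omega)$.

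**Lemma 2.1** (see [12, Chapters 2, 4, and 6]). *Let $Z_1,\dots,Z_m$ be independent integrable random vectors in a finite-dimensional normed space.*

(a) *If they are centered, then for $s\ge1$ the $L_s$ norms of $\|\sum Z_i\|$ and $\|\sum\varepsilon_iZ_i\|$ differ by a factor of at most $2$.*

(b) *If they are symmetric and the $E_i$ are symmetric Borel sets, then both $\mathbb E\|\sum Z_i\mathbf 1_{\{Z_i\in E_i\}}\|$ and $\mathbb E\max_i\|Z_i\|$ are at most $\mathbb E\|\sum Z_i\|$.*

(c) *If they are symmetric, then $\mathbb P\{\max_j\|\sum_{i\le j}Z_i\|>t\}\le2\,\mathbb P\{\|\sum Z_i\|>t\}$.*

**Lemma 2.2** ([10, Theorem 1.1]). *Let $B$ be an $n\times N$ matrix with independent identically distributed centered entries, rows $B_{i\cdot}$, and columns $B_{\cdot j}$. For $1\le h\le2\ln\max\{n,N\}$,*

$$\mathbb E\|B\|^h\le C^h\left(\mathbb E\max_i\|B_{i\cdot}\|_2^h+\mathbb E\max_j\|B_{\cdot j}\|_2^h\right).$$

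**Lemma 2.3.** (a) *If $Z\ge0$, $a\ge0$, $\lambda>0$, and $\mathbb P\{Z>t\}\le e^{a-\lambda t}$ for $t\ge0$, then $|Z|_s\le(a+s)/\lambda$ for $s\ge1$.*

(b) *Consider $M$ independent events of probability $\pi$ each. If their union has probability at most $\gamma\le1/2$, then $M\pi\le2\gamma$.*

(c) *If $M\pi\ge k$ for an integer $k$, then at least $k$ of these events occur with probability at least $1/2$.*

(d) *For $k\le K$, there is a set $\mathcal N_k$ of at most $e^{6\Lambda_k}$ vectors of length at most one such that $2\operatorname{conv}\mathcal N_k$ contains every $x\in\Sigma_{2k}$ with $\|x\|_2\le1$.*

These facts are standard. Part (a) is a comparison with an exponential variable, (b) follows from $1-\gamma\le e^{-M\pi}$, and (c) is the bound for the binomial median [13]. For (d), take a $1/2$-net of at most $5^{2k}$ points in each of at most $\binom Nk^2$ coordinate balls.

## 3. MAIN RESULTS

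The first lemma will control the large entries.

**Lemma 3.1.** *Let $B$ be an $n\times N$ matrix with independent symmetric entries such that $|b_{ij}|\le1$ and*

$$N\,\mathbb E\,b_{ij}^2n^{b_{ij}^2}\le2,\qquad n\,\mathbb E\,b_{ij}^2N^{b_{ij}^2}\le2 .$$

*Then $\big|\|B\|\big|_{2r}\le C$.*

*Proof.* Since $e^y-1\le ye^y$, we have $\mathbb E\,n^{b_{ij}^2}\le1+2N^{-1}\ln n$. The Markov inequality and a union bound give

$$\mathbb P\{\max_i\|B_{i\cdot}\|_2^2>t\}\le n^{3-t}.$$

Similarly, $\mathbb P\{\max_j\|B_{\cdot j}\|_2^2>t\}\le N^{3-t}$. By Lemma 2.3(a), both maxima have $L_r$ norm at most $4$. For identically distributed entries, Lemma 2.2 with $h=2r$ completes the proof.

In general, let $\mu_m$ be the law of an entry with the largest moment of order $2m$. Let $H$ have independent entries with law $\sum_{m\ge1}2^{-m}\mu_m$. Then $H$ satisfies the assumptions of the lemma, and $\mathbb E\,b_{ij}^{2m}\le2^m\,\mathbb E\,h_{11}^{2m}$ for all $m$. Odd moments vanish, so expanding the trace gives

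$$\mathbb E\|B\|^{2r}\le\mathbb E\operatorname{tr}(BB^T)^r\le2^r\,\mathbb E\operatorname{tr}(HH^T)^r\le2^rn\,\mathbb E\|H\|^{2r}.$$

It remains to note that $n^{1/r}\le e^2$. □

The remaining entries will belong to the class $\mathcal S$ of symmetric random variables $\eta$ such that

$$\mathbb E\eta^2\le(n\Lambda)^{-1/2},\qquad \mathbb E\,e^{\Lambda\eta^2}\le2,\qquad \mathbb E\,\varphi(\ell\eta^2)\le\ell/n. \tag{6}$$

The second condition gives $\mathbb E\eta^{2m}\le m!\,\Lambda^{-m}\le\Lambda^{-m}\,\mathbb Eg^{2m}$. Let $Y=\sum x_j\eta_j$, where the $\eta_j\in\mathcal S$ are independent and $\|x\|_2\le1$. Expanding the powers of $Y$, we obtain

$$\mathbb EY^{2m}\le\Lambda^{-m}\,\mathbb Eg^{2m}=\frac{(2m)!}{(2\Lambda)^m\,m!},\qquad \mathbb E\,e^{tY}\le e^{t^2/(2\Lambda)}. \tag{7}$$

By the convexity of $\varphi$, the third condition in (6) gives

$$\mathbb E\,\varphi(s\eta^2)\le s/n,\qquad 0\le s\le\ell. \tag{8}$$

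**Lemma 3.2.** *Let $k\le K$, let $Y$ be as above, and let $Z=k^{-1/2}(\eta_1'+\dots+\eta_k')$, where the $\eta_j'\in\mathcal S$ are independent of each other and of $Y$. Then, for $\lambda_k=\frac12\sqrt{\Lambda\Lambda_k}$,*

$$\mathbb E\,e^{\lambda_kYZ}\le1+\Lambda_k/n .$$

*Proof.* Put $\theta=\Lambda_k/8$, so that $\lambda_k^2=2\Lambda\theta$. Expand the exponential. We use the first condition in (6) for the quadratic term and (7) for the higher terms:

$$\mathbb E\,e^{\lambda_kYZ}\le1+\frac\theta n+\sum_{m\ge2}\frac{\theta^m\,\mathbb EZ^{2m}}{m!}=1+\frac\theta n+\mathbb E\,\varphi(\theta Z^2). \tag{9}$$

Let

$$a_j(u)=\mathbb E\cosh\left(u\sqrt{2\theta/k}\,\eta_j'\right)-1,\qquad a(u)=\sum_{j=1}^ka_j(u).$$

By (7), $\prod_j(1+a_j(u))\le e^{\theta u^2/\Lambda}\le e^{u^2/4}$. Since the $a_j$ are nonnegative, $\prod(1+a_j)\le1+a+\frac12a^2\prod(1+a_j)$. Therefore

$$\mathbb E\,e^{\theta Z^2}=\mathbb E\,e^{\sqrt{2\theta}\,gZ}=\mathbb E\prod_j(1+a_j(g))\le1+\mathbb E\,a(g)+\tfrac12\,\mathbb E\,a(g)^2e^{g^2/4}. \tag{10}$$

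As $4\theta/k\le\ell$, inequality (8) shows that, for $0\le t\le2$,

$$\mathbb E\,a(tg)=\sum_j\mathbb E\left(e^{t^2\theta\eta_j'^2/k}-1\right)\le t^2\theta\,\mathbb EZ^2+\frac{t^2\theta}n. \tag{11}$$

Using $\Lambda\le n$, we get $\mathbb E\,a(2g)\le8\theta/\sqrt{n\Lambda}\le\sqrt{\Lambda_k/n}$.

The function $a$ is an even power series with nonnegative coefficients. Moreover, $|g^{2m}|_2\le2^m\,\mathbb Eg^{2m}$, because $\binom{4m}{2m}\le4^m\binom{2m}m$. A change of variable and the Minkowski inequality give

$$\mathbb E\,a(g)^2e^{g^2/4}=\sqrt2\,\mathbb E\,a(\sqrt2g)^2\le\sqrt2\,\big(\mathbb E\,a(2g)\big)^2\le\sqrt2\,\Lambda_k/n .$$

Together with (10) and with (11) for $t=1$, this yields $\mathbb E\,\varphi(\theta Z^2)\le\theta/n+\Lambda_k/(\sqrt2\,n)$. We substitute this bound into (9) and use $\frac14+\frac1{\sqrt2}<1$. □

**Lemma 3.3.** *Let $S$ and $S'$ be independent $n\times N$ matrices with independent entries from $\mathcal S$, and let $L$ be a nonrandom $n\times N$ matrix. Then*

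$$\big|\|L^TS'\|_{[K]}\big|_r\le C\|L\|,\qquad \big|\|S^TS'\|_{[K]}\big|_r\le C .$$

*Proof.* We may assume that $\|L\|=1$. For $x,y\in\mathcal N_K$, inequality (7) gives $\mathbb E\exp\{\Lambda\langle Lx,S'y\rangle\}\le e^{\Lambda/2}$. Hence $\mathbb P\{\|L^TS'\|_{[K]}>4t\}\le e^{13\Lambda-\Lambda t}$, and Lemma 2.3(a) proves the first assertion.

For $k\le K$, put

$$T_k=\sup\left\{\langle Sx,S'y\rangle:\ x\in\Sigma_{2k},\ \|x\|_2\le1,\ y\in\Sigma_k,\ \|y\|_\infty\le k^{-1/2}\right\}.$$

Define $T_k'$ in the same way, with $S$ and $S'$ interchanged. By linearity, it suffices to consider vectors $y$ with exactly $k$ coordinates equal to $\pm k^{-1/2}$. There are at most $e^{2\Lambda_k}$ of them.

For such $y$ and for $x\in\mathcal N_k$, Lemma 3.2 applied to each of the $n$ rows gives $\mathbb E\exp\{\lambda_k\langle Sx,S'y\rangle\}\le e^{\Lambda_k}$. Thus

$$\mathbb P\{T_k>2t\}\le e^{9\Lambda_k-\lambda_kt},\qquad |T_k|_r\le40\sqrt{\Lambda_k/\Lambda}\le40\sqrt{(k/K)\ln(eK/k)},$$

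and the same holds for $T_k'$.

Given a unit vector $x\in\Sigma_K$, rank its coordinates by decreasing absolute value. Let $x^{(j)}$ retain the coordinates with ranks in $[2^j,2^{j+1})$. Then $x^{(j)}\in\Sigma_{2^j}$, $\|x^{(j)}\|_\infty\le2^{-j/2}$, and $\sum_{i\le j}x^{(i)}\in\Sigma_{2^{j+1}}$. Decomposing a unit vector $y\in\Sigma_K$ in the same way, we get

$$\langle Sx,S'y\rangle=\sum_j\Big\langle S\sum_{i\le j}x^{(i)},S'y^{(j)}\Big\rangle+\sum_i\Big\langle Sx^{(i)},S'\sum_{j<i}y^{(j)}\Big\rangle\le\sum_{2^j\le K}\left(T_{2^j}+T_{2^j}'\right).$$

The $L_r$ norms of the terms on the right have a bounded sum. □

The upper bound does not require the entries to be identically distributed.

**Theorem 3.1.** *Assume (1). Let $X=(\xi_{ij})$ be an $n\times N$ matrix with independent centered entries such that $\|\xi_{ij}\|_U^2\le t$ for all $i,j$. Then $\mathbb E\,D(X)\le Ct$.*

*If, in addition, $\xi_{ij}^2\le t$ almost surely for all $i,j$, then $|D(X)|_r\le Ct$, and hence $\mathbb P\{D(X)>eCt\}\le e/n$.*

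*Proof.* By homogeneity, let $t=1$, so that $\mathbb E\,U(\xi_{ij})\le1$. Put $s=1$ in the general case and $s=r$ in the bounded case. We show that $|D(X)|_s\le C$. By (4),

$$\sum_{i,j}\mathbb E\,\xi_{ij}^2\mathbf 1_{\{|\xi_{ij}|>1\}}\le1. \tag{12}$$

Let $O$ be the off-diagonal part of $X^TX$. Then

$$D(X)\le\max_j\Big|\sum_i\left(\xi_{ij}^2-\mathbb E\xi_{ij}^2\right)\Big|+\|O\|_{[K]}. \tag{13}$$

*The diagonal.* Let $W_{ij}=\xi_{ij}^2\mathbf 1_{\{|\xi_{ij}|\le1\}}$. Since $\varphi(y)\le y(e^y-1)$, the second term of (2) gives $\mathbb E\,\varphi(\ell W_{ij})\le\ell/n$. As $\varphi(-y)\le\varphi(y)$ for $y\ge0$, it follows that $\mathbb E\exp\{\pm\ell(W_{ij}-\mathbb EW_{ij})\}\le e^{\ell/n}$. Consequently

$$\mathbb P\Big\{\max_j\Big|\sum_i(W_{ij}-\mathbb EW_{ij})\Big|>u\Big\}\le N^{3-u}.$$

By Lemma 2.3(a) and (12), the first term in (13) has $L_s$ norm at most $6$.

*The off-diagonal part.* Let $I$ be a uniform random subset of $\{1,\dots,N\}$, independent of $X$, and let $P_I$ be the coordinate projection. Then $O=4\,\mathbb E_I\,P_IX^TXP_{I^c}$. For fixed $I$, the second factor $X$ may be replaced by an independent copy without changing the law of this product. The projections do not increase the norm $\|\cdot\|_{[K]}$. The Jensen inequality and two applications of Lemma 2.1(a) give

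$$\big|\|O\|_{[K]}\big|_s\le16\,\big|\|G^TG'\|_{[K]}\big|_s,$$

where $G=(\varepsilon_{ij}\xi_{ij})$ and $G'$ is an independent copy of $G$.

Consider the symmetric set

$$E=\left\{x:\ \Lambda e^{\Lambda x^2}\le Nn^{x^2\wedge1}\right\}.$$

It is contained in $[-1,1]$, since $nN\le e^\Lambda$. Write $G=S+B+F$, where $S$, $B$, and $F$ retain the entries lying in $E$, in $[-1,1]\setminus E$, and outside $[-1,1]$, respectively.

The entries of $S$ belong to $\mathcal S$. Indeed, the first condition in (6) follows from (4), and the third was checked above. The second follows from $e^{\Lambda x^2}-1\le\Lambda x^2e^{\Lambda x^2}\le U(x)$ for $x\in E$.

For the entries of $B$, the third term of (2) gives $N\,\mathbb E\,b_{ij}^2n^{b_{ij}^2}\le1$. The second term and the condition $n\le N$ then give

$$n\,\mathbb E\,b_{ij}^2N^{b_{ij}^2}\le1+n\,\mathbb E\,b_{ij}^2\le2 .$$

Thus Lemma 3.1 applies to $B$. By (12), $\mathbb E\|F\|^2\le1$, and $F=0$ in the bounded case. Hence $L=B+F$ satisfies $\big|\|L\|\big|_s\le C$.

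Writing $G'=S'+L'$ in the same way, we have

$$\|G^TG'\|_{[K]}\le\|S^TS'\|_{[K]}+\|L^TS'\|_{[K]}+\|L'^TS\|_{[K]}+\|L\|\,\|L'\| .$$

In each term the two matrices are independent. Lemma 3.3, applied conditionally to the middle terms, completes the proof. □

For the lower bound we convert tail estimates for sums into exponential moments of one summand. The argument is the classical one used for the Hoffmann-Jørgensen inequality [12, Chapter 6].

**Lemma 3.4.** *Let $\eta_1,\dots,\eta_m$ be independent and identically distributed, with $|\eta_i|\le b$. Put $T=\max_j|\eta_1+\dots+\eta_j|$. If $2\le s\le m$ and $\mathbb P\{T>b\}\le e^{-s}$, then*

$$\mathbb E\,e^{s\eta_1/(4b)}-1\le2s/m .$$

*Proof.* When a partial sum first exceeds $t\ge0$ in absolute value, that absolute value is at most $t+b$. The later summands are independent of the past, so $\mathbb P\{T>t+2b\}\le e^{-s}\,\mathbb P\{T>t\}$. Hence $\mathbb P\{T>2bj\}\le e^{-sj}$, and

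$$\left(\mathbb E\,e^{s\eta_1/(4b)}\right)^m\le\mathbb E\,e^{sT/(4b)}\le\sum_{j\ge0}e^{s(j+1)/2-sj}\le e^s .$$

Finally, $e^{s/m}\le1+2s/m$. □

**Theorem 3.2.** *Assume (1). Let the entries of the $n\times N$ matrix $X$ be independent copies of a centered square integrable random variable $\xi$. Then*

$$c\,\|\xi\|_U^2\le\mathbb E\,D(X)\le C\,\|\xi\|_U^2 .$$

*In particular, (3) holds for $A=n^{-1/2}X$ if $\mathbb E\xi^2=1$.*

*Proof.* The upper bound is contained in Theorem 3.1. By homogeneity, it remains to show that $\mathbb E\,D(X)\le1$ implies $\|\xi\|_U\le C$. Put

$$\sigma^2=\mathbb E\xi^2,\qquad M=\lfloor N/2\rfloor,\qquad k=\lfloor K/2\rfloor,\qquad b=10^5 .$$

Then $M\ge N/3$, $k\ge K/3$, and $k/M\le e^{2-p}$.

If $x,y\in\Sigma_k$ are unit vectors with disjoint supports, then $|\langle Xx,Xy\rangle|\le D(X)$ by polarization. Take two disjoint groups of $M$ columns and apply Lemma 2.1(a) twice. This gives

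$$\mathbb E\|G^TG'\|_{[k]}\le4, \tag{14}$$

where $G$ and $G'$ are now independent $n\times M$ matrices whose entries are independent copies of $\varepsilon\xi$.

The matrix $G^TG'$ is the sum of the independent symmetric random elements $G_{i\cdot}^TG_{i\cdot}'$. Let $\rho_i$ and $\rho_i'$ be the Euclidean norms of the $k$ entries of largest absolute value in $G_{i\cdot}$ and in $G'_{i\cdot}$. By Lemma 2.1(b),

$$\mathbb E\max_i\rho_i\rho_i'\le4. \tag{15}$$

Testing $D(X)$ on coordinate vectors and using Lemma 2.1(a), we also obtain

$$\mathbb E\max_j\Big|\sum_i\varepsilon_{ij}(\xi_{ij}^2-\sigma^2)\Big|\le2. \tag{16}$$

*Step 1. Single entries.* By (16) and Lemma 2.1(b), $\mathbb E\max_{i,j}|\xi_{ij}^2-\sigma^2|\le2$. By (15), $\mathbb E|\xi|\le2$. Hence

$$\sigma\le\mathbb E|\xi|+\mathbb E|\xi^2-\sigma^2|^{1/2}\le2+\sqrt2,\qquad \mathbb E\max_{i,j}\xi_{ij}^2\le14 .$$

So with probability at least $1/2$ no $\xi_{ij}^2$ exceeds $28$. Summing over the disjoint events on which exactly one of them does, we get $\frac12nN\,\mathbb E\,\xi^2\mathbf 1_{\{\xi^2>28\}}\le14$. In particular,

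$$nN\,\mathbb E\,\xi^2\mathbf 1_{\{\xi^2>b\}}\le28. \tag{17}$$

*Step 2. Single rows.* By (15) and Lemma 2.3(b),

$$\mathbb P\{\rho_1^2>b\}^2\le\mathbb P\{\rho_1\rho_1'>b\}\le\frac8{bn}.$$

Thus $\mathbb P\{\rho_1^2>b\}\le e^{-s}$ with $s=2+\frac12\ln n\le M$.

Let $W_j=G_{1j}^2\mathbf 1_{\{b/k<G_{1j}^2\le b\}}$. If $\rho_1^2\le b$, then fewer than $k$ of the $W_j$ are nonzero, and so $\sum_jW_j\le\rho_1^2\le b$. Lemma 3.4 therefore applies to $W_1,\dots,W_M$. Since $e^y-1\ge ye^{y/2}$ for $y\ge0$, it gives $\mathbb E\,W_1e^{sW_1/(8b)}\le8b/M$. Hence

$$N\,\mathbb E\,\xi^2n^{c\xi^2}\mathbf 1_{\{b/k<\xi^2\le b\}}\le C. \tag{18}$$

*Step 3. Blocks.* Fix $t>0$ with $t^2\le b/k$. Put $\pi=\mathbb P\{\varepsilon\xi>t\}$ and $m=\lfloor16/(kt^2)\rfloor+1$. Then $16<mkt^2\le2b$.

Suppose that $m\le n$ and $\pi^m\ge k/M$. By Lemma 2.3(c), with probability at least $1/4$ each of $G$ and $G'$ has $k$ columns whose first $m$ entries all exceed $t$. On this event, testing on the normalized indicators of these columns gives

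$$\Big\|\sum_{i\le m}G_{i\cdot}^TG_{i\cdot}'\Big\|_{[k]}\ge mkt^2>16 .$$

This contradicts (14), since by Lemma 2.1(b) omitting summands does not increase the mean norm.

Thus, if $m\le n$, then $\pi^m<e^{2-p}$, and so

$$\pi\le e^2\exp\{-pkt^2/(2b)\}.$$

If $m>n$, then $pkt^2\le16p/n\le16$, and this bound is trivial. Hence $\mathbb P\{|\xi|>t\}\le2e^2\exp\{-\Lambda t^2/(6b)\}$ whenever $t^2\le b/k$. Integration gives

$$\Lambda\,\mathbb E\,\xi^2e^{c\Lambda\xi^2}\mathbf 1_{\{\xi^2\le b/k\}}\le C. \tag{19}$$

*Step 4. The variance.* Let $\bar G$ and $\bar G'$ retain the entries of $G$ and $G'$ whose squares are at most $b/k$, and let $\bar\sigma^2$ be the variance of these truncated entries. Put $H=\bar G^T\bar G'$ and $\beta=b/\sqrt k$. By (14) and two applications of Lemma 2.1(b), $\mathbb E\|H\|_{[k]}\le4$.

The variables $f_j=\mathbb P\{|h_{j1}|>\beta\mid\bar G\}$, $j\le M$, are independent and identically distributed. Given $\bar G$, the entries in a row of $H$ are also independent and identically distributed. So if $f_j\ge k/M$ for some $j$, then by Lemma 2.3(c) the conditional probability of $\|H\|_{[k]}>b$ is at least $1/2$. Such a $j$ therefore exists with probability at most $8/b$. By Lemma 2.3(b), $\mathbb P\{f_1\ge k/M\}\le1/M$. Consequently

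$$\mathbb P\{|h_{11}|>\beta\}=\mathbb Ef_1\le2k/M\le2e^{2-p}.$$

Also, $\sqrt k\,\mathbb E|h_{11}|\le\mathbb E\big(\sum_{j\le k}h_{1j}^2\big)^{1/2}\le4$, so $\mathbb P\{|h_{11}|>\beta\}\le4/b$. The geometric mean of the two bounds gives

$$2\,\mathbb P\{|h_{11}|>\beta\}\le e^{-s},\qquad s=2+p/2\le n .$$

The variable $h_{11}$ is a sum of $n$ independent identically distributed symmetric variables with variance $\bar\sigma^4$, each bounded by $b/k\le\beta$. Lemmas 2.1(c) and 3.4 yield

$$\frac12\Big(\frac s{4\beta}\Big)^2\bar\sigma^4\le\frac{2s}n,\qquad\text{so that}\qquad\bar\sigma^4\le\frac{64b^2}{nks}\le\frac C{n\Lambda}.$$

By (17) and (18), $\sigma^2-\bar\sigma^2\le C/N\le C/\sqrt{n\Lambda}$. Hence

$$\sqrt{n\Lambda}\,\sigma^2\le C. \tag{20}$$

*Step 5. Columns.* We have $\mathbb E\max_j|\sum_i\varepsilon_{ij}|\le\sqrt{2n\ln(2N)}\le\sqrt{2n\Lambda}$. Put $V_{ij}=\xi_{ij}^2\mathbf 1_{\{\xi_{ij}^2\le b\}}$. By (16), (20), and Lemma 2.1(b),

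$$\mathbb E\max_j\Big|\sum_i\varepsilon_{ij}V_{ij}\Big|\le C_1$$

for an absolute constant $C_1$. Put $b_1=\max\{b,4e^2C_1\}$ and $s=2+\ell\le n$. By Lemmas 2.3(b) and 2.1(c), the variables $\varepsilon_{i1}V_{i1}$, $i\le n$, satisfy the assumptions of Lemma 3.4 with $b_1$ in place of $b$. Thus

$$\mathbb E\cosh\big(sV_{11}/(4b_1)\big)-1\le2s/n .$$

Since $\cosh y-1\ge y\sinh(y/2)\ge y(e^{y/4}-1)$ for $y\ge0$, we obtain

$$n\,\mathbb E\,\xi^2\left(N^{c\xi^2}-1\right)\mathbf 1_{\{\xi^2\le b\}}\le C. \tag{21}$$

Let $c$ be the smallest of the constants in the exponents of (18), (19), and (21). We estimate $\mathbb E\,U(\sqrt c\,\xi)$ by (4) and (17) on the event $\{\xi^2>b\}$, and by (18)–(21) on its complement. This gives $\mathbb E\,U(\sqrt c\,\xi)\le C$, and (5) completes the proof. □

*Remark 3.1.* Let $\mathbb E\xi^2=1$, $2\le K\le n\le N$, and $n\ge8$, but $\Lambda>n$. Pass from the pair $(2,n)$ to $(K,N)$ by increasing one coordinate by one at each step. The quantity $K_0\ln(eN_0/K_0)$ starts at a value not exceeding $n$ and at most doubles at each step. So it lies in $[n/2,n]$ for some pair $(K_0,N_0)$. Theorem 3.2 for the first $N_0$ columns, together with (4), gives $\mathbb E\delta_K\ge c$. Also $\|\xi\|_U^2>n$ by (4). Therefore

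$$1\wedge\mathbb E\delta_K\asymp1\wedge\left(\|\xi\|_U^2/n\right)$$

holds without the last condition in (1).

From now on $A=n^{-1/2}(\xi_{ij})$, where the $\xi_{ij}$ are independent and have mean zero and variance one.

**Corollary 3.1.** *Let the $\xi_{ij}$ be copies of $\xi$. Let $n\to\infty$, where $N$, $K$, and the law of $\xi$ may depend on $n$ subject to (1). Put $\bar\xi=\xi\mathbf 1_{\{\xi^2\le2n\}}$. Then $\delta_K\to0$ in probability if and only if*

$$nN\,\mathbb P\{\xi^2>2n\}\to0,\qquad\mathbb E\bar\xi^{\,2}\to1,\qquad\|\bar\xi\|_U^2/n\to0 .$$

*Proof.* Suppose that $\delta_K\to0$ in probability. Since $\max\xi_{ij}^2\le n(1+\delta_K)$, Lemma 2.3(b) gives the first condition. Then $n^{-1}\sum_i\bar\xi_{i1}^{\,2}\to1$ in probability, and the Fatou lemma gives the second. We may therefore assume the first two conditions in both directions.

Let $\mu=\mathbb E\bar\xi$, $Y=(\bar\xi_{ij}-\mu)$, and $t=\|\bar\xi-\mu\|_U^2$. By the Cauchy–Schwarz inequality, $nN\mu^2\le nN\,\mathbb P\{\xi^2>2n\}\to0$. Hence $\|\sqrt nA-Y\|\to0$ in probability, and the variance of the entries of $Y$ tends to one. So $\delta_K\to0$ in probability if and only if $D(Y)/n\to0$ in probability. By (4), $\|\mu\|_U\to0$, so the third condition is equivalent to $t/n\to0$.

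If $t/n\to0$, then $\mathbb E\,D(Y)/n\to0$ by Theorem 3.1. Suppose instead that $t\ge\gamma n$ along a subsequence, where $0<\gamma\le1$. The squared entries of $Y$ are then at most $8t/\gamma$. Theorems 3.1 and 3.2 give $|D(Y)|_2\le Ct/\gamma$ and $\mathbb E\,D(Y)\ge ct$. By the Paley–Zygmund inequality, $\mathbb P\{D(Y)\ge c\gamma n\}\ge c\gamma^2$ along this subsequence. □

We next return to the setting of [5], where the entries lie in a fixed Orlicz class.

**Corollary 3.2.** *Assume (1). Let $v$ be a continuous strictly increasing function on $[0,\infty)$ such that $v(0)=1$, $\ln v$ is concave, and, for some $a\ge1$,*

$$\frac{v(u')}{v(u)}\ge\frac1a\left(\frac{1+u'}{1+u}\right)^2,\qquad u'\ge u\ge0. \tag{22}$$

*If $\mathbb E\,v(\xi_{ij}^2)\le Q$ for all $i,j$, then*

$$\mathbb E\delta_K\le C(v,Q)\left(\sqrt{\frac\Lambda n}+\frac{K\,v^{-1}(eN/K)+v^{-1}(nN)}n\right). \tag{23}$$

*If $Q>v(1)$, the reverse inequality, with a constant $c(v,Q)>0$, holds for identically distributed entries with some law from this class. This law depends on $n$, $N$, and $K$.*

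*Proof.* Constants in this proof may depend on $v$. Put

$$u_1=v^{-1}(eN/K),\qquad u_2=v^{-1}(nN),\qquad t=\sqrt{n\Lambda}+4Ku_1+4u_2 .$$

By (22), $v(u)\ge(1+u)^2/a$. Since $u_2>u_1\ge v^{-1}(e)$, we also have $v(u)\ge c\,v(u_i)(u/u_i)^2$ for $u\ge u_i$. By (5) and Theorem 3.1, it suffices to show that $U(\sqrt w)\le Cv(u)$ for all $u\ge0$, where $w=u/t$.

If $u\ge u_2$, then $U(\sqrt w)\le2nNw\le v(u_2)u/u_2\le Cv(u)$. Now let $u\le u_2$, so that $w\le1/4$. The first term of (2) is then at most $u\le av(u)$.

If $w\le1/\ell$, the second term is at most $2n\ell w^2\le u^2\le av(u)$. Otherwise it is at most $(n/\ell)N^{2u/t}$. The latter function does not exceed $e^2av(u)$ at $u=t/\ell$ and at $u=u_2$. Its logarithm is linear and $\ln v$ is concave, so the same bound holds between these points.

If $w\le1/(2K)$, the third term is at most $e^{2\Lambda w}$, and

$$2\Lambda w\le p\min\{1,u/u_1\}\le\ln v(u)$$

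by concavity. If $w>1/(2K)$, then $u/u_1\ge4Kw>2$, and hence $v(u)\ge cNKw^2$. In this case also $(u-u_1)/(u_2-u_1)\ge2w$, so concavity gives

$$v(u)\ge(eN/K)(nK/e)^{2w}\ge(N/K)\,n^{2w}.$$

The geometric mean of these two bounds is $v(u)\ge cNwn^w$, which controls the third term. This proves (23).

For the converse, (4) shows that, for every $\xi$, $u>0$, and $0<\gamma\le1$,

$$\mathbb P\{\xi^2\ge u\}\ge\frac{\gamma K}N\ \Rightarrow\ \|\xi\|_U^2\ge\gamma Ku,\qquad \mathbb P\{\xi^2\ge u\}\ge\frac\gamma{nN}\ \Rightarrow\ \|\xi\|_U^2\ge\gamma u. \tag{24}$$

Let $\xi$ be symmetric, with $\xi^2=u_i$ with probability $\gamma/v(u_i)$ for $i=1,2$, and $\xi^2=z$ otherwise. Choose $z$ so that $\mathbb E\xi^2=1$. For small $\gamma=\gamma(v,Q)$, we have $0\le z\le(1-2\gamma)^{-1}$ and $\mathbb E\,v(\xi^2)\le v(z)+2\gamma\le Q$. Now apply (4), (24), and Theorem 3.2. □

*Remark 3.2.* Take $v(u)=\exp\{(u/\kappa^2)^{\alpha/2}\}$ with $0<\alpha\le2$, and $Q=2$. This covers the spaces of [5]. Since $\ln(nN)\le2p(1+\ln K)$, inequality (23) gives

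$$\mathbb E\delta_K\le C(\alpha,\kappa)\left(\sqrt{\frac{K\ln(eN/K)}n}+\frac{K\ln^{2/\alpha}(eN/K)}n\right).$$

By (24), the normalized symmetric Weibull law with exponent $\alpha$ attains this order.

For $v(u)=(1+u)^{q/2}$ with $q\ge4$, the largest value of $\mathbb E\delta_K$ over the class with $Q>v(1)$ has order

$$\sqrt{\frac\Lambda n}+\frac Kn\left(\frac NK\right)^{2/q}+\frac{(nN)^{2/q}}n,$$

with constants depending on $q$ and $Q$. For $q>4$, it tends to zero exactly when $N=o(n^{q/2-1})$ and $K=o\big(n(n/N)^{2/(q-2)}\big)$.

Our last corollary concerns laws that change with the dimensions.

**Corollary 3.3.** *Assume (1).*

(a) *Let $0<d\le n$, and let each $\xi_{ij}$ take the values $\pm\sqrt{n/d}$ with probability $d/(2n)$ each and the value $0$ otherwise. Then*

$$1\wedge\mathbb E\delta_K\asymp1\wedge\left(\sqrt{\frac\Lambda n}+\sqrt{\frac{\ln N}d}+\frac\Lambda{d\ln(en/d)}\right).$$

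(b) *Let $\kappa\ge2$ and $\mathbb E\exp\{\xi_{ij}^2/\kappa^2\}\le2$ for all $i,j$. Suppose that*

$$\delta:=\sqrt{\frac\Lambda n}+\kappa\sqrt{\frac{\ln\kappa\,\ln N}n}+\frac{\kappa^2\Lambda}n\le1 .$$

*Then $\mathbb E\delta_K\le C\delta$, and $\mathbb E\delta_K\ge c\delta$ for identically distributed entries with some law from this class.*

*Proof.* (a) Let $0<\delta\le1$ and $w=1/(d\delta)$. Then

$$\mathbb E\,U\Big(\frac{\xi_{11}}{\sqrt{n\delta}}\Big)=\frac1{n\delta}\left[\sqrt{n\Lambda}+n(N^{w\wedge1}-1)+\min\{\Lambda e^{\Lambda w},Nn^{w\wedge1}\}\right].$$

If this is at most one, then $\delta\ge\sqrt{\Lambda/n}$ and $w\ell\le\delta$. Since $Nn^{w\wedge1}>n\delta$, we also get $\Lambda we^{\Lambda w}\le n/d$, whence $\Lambda w\le\ln(en/d)$. So $\delta$ is at least each of the three terms in the statement.

Conversely, let $\delta\le1$ be at least twice their sum. Then $N^w-1\le2\delta$ and $\Lambda we^{\Lambda w}\le e^{2\Lambda w}\le en/d$. The displayed expression is therefore at most $6$. Now apply (5) and Theorem 3.2.

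(b) Let $\xi$ be one of the entries, and put $t=4n\delta$ and $h=8\kappa^2\ln\kappa$. Then $2\ell/t\le\Lambda/t\le1/(4\kappa^2)$ and $\ell h\le8n\delta^2\le2t$. By (2),

$$\mathbb E\,U(\xi/\sqrt t)\le1+\frac{n\ell}{t^2}\,\mathbb E\,\xi^4e^{\ell\xi^2/t}+\mathbb E\,e^{2\Lambda\xi^2/t}.$$

The last term is at most $2$. On $\{\xi^2\le h\}$ we have $\xi^4e^{\ell\xi^2/t}\le e^2h\xi^2$. On $\{\xi^2>h\}$ we have

$$\xi^4e^{\ell\xi^2/t}\le C\kappa^4e^{\xi^2/(2\kappa^2)}\le Ce^{\xi^2/\kappa^2}.$$

So the middle term is at most $Cn\ell h/t^2\le C$, and (5) and Theorem 3.1 give the upper bound.

For the lower bound, apply (a) with $n/d=\kappa^2\ln\kappa$. This law satisfies $\mathbb E\,e^{\xi^2/\kappa^2}\le1+1/(\kappa\ln\kappa)\le2$. □

For independent entries, the factor $\kappa\sqrt{\ln\kappa}$ of [4] thus needs to multiply only $\sqrt{\ln N/n}$, at the price of the additional term $\kappa^2\Lambda/n$.

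## 4. CONCLUDING REMARKS

Under condition (1), the mean restricted isometry constant of a matrix with independent identically distributed centered entries of variance one is determined, up to absolute factors, by the Orlicz norm associated with (2). In particular, its order depends only on the law of $|\xi|$, and no law improves on the Gaussian order. Estimating it for a given law reduces to a one-dimensional integral. We have not tried to optimize the constants, and our results do not cover dependent entries or the case $n>N$.
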